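# Conditional Queries under Symmetry: The Value of Interaction Is Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation that chooses each test after seeing earlier responses can be much shorter than one fixed in advance. With conditional queries on $N$ outcomes, the worst-case ratio between the two is of order $N^2$. We determine how much of this advantage survives when the hypotheses are label-invariant, that is, unchanged by renaming outcomes. The transcript of any $T$-query adaptive policy on a randomly relabeled distribution can be simulated with $\widetilde O(T^3\log N)$ non-adaptive queries. Hence every label-invariant problem of adaptive complexity $T$ has non-adaptive complexity $\widetilde O(T^3\log N)$, with no assumption on the masses or on the distance between the hypotheses. A matching construction shows that the worst case is $\widetilde\Theta(T\min\{T,N\}^2\log N)$, where the tilde hides powers of $\log T$ and $\log\log N$. Finally, every primitive permutation group other than the symmetric and alternating groups has an invariant problem with adaptive complexity $O(\log N)$ and non-adaptive complexity $\Omega(N)$.

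## 1 Introduction

When can an interactive evaluation be replaced by a fixed test suite of polynomially related size? The conditional-query model makes this question precise. A tester names an event $A\subseteq[N]$ and receives a sample from an unknown distribution conditioned on $A$. An adaptive tester chooses each event using the earlier samples, while a non-adaptive tester submits all events at once.

Xu (2026) proved that $T$ adaptive queries can be replaced by $O(N^2T)$ non-adaptive ones, and that the factor $N^2$ is necessary for arbitrary hypothesis classes. However, conditional queries are most useful when $N$ is so large that any cost polynomial in $N$ is prohibitive. Xu's hard instance also relies on the names of the outcomes, since two heavy outcomes spell out the address of a hidden pair. Questions about uniformity, entropy, or the sorted list of probabilities offer no such addresses.

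This leaves two questions. Can every label-invariant problem be solved non-adaptively with $\mathrm{poly}(T,\log N)$ queries, and if so, what is the right polynomial? Would a weaker symmetry be enough?

The model is due to Chakraborty et al. (2013) and Canonne et al. (2015). Earlier polylogarithmic non-adaptive bounds concern individual problems. Uniformity testing at fixed distance takes $O(1)$ adaptive queries (Canonne et al., 2015) and $\widetilde\Theta(\log N)$ non-adaptive ones (Acharya et al., 2018; Kamath and Tzamos, 2019). Kamath (2026) extends the non-adaptive bound to identity and equivalence testing. Chierichetti et al. (2026) compare the two protocols for learning all conditional laws. To our knowledge, no general conversion with cost polylogarithmic in $N$ was known for label-invariant problems. The closest analogues are in other models: the quadratic conversion for dense graph properties of Goldreich and Trevisan (2003), and the dichotomy for quantum speedups under primitive groups of Ben-David et al. (2020).

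We prove three results.

- **A universal simulation under symmetry.** Any $T$-query policy on a randomly relabeled distribution can be simulated to any fixed total variation error with $\widetilde O(T^3\log N)$ non-adaptive queries. This covers problems that depend on outcomes of arbitrarily small mass, which learning the histogram in total variation cannot solve.

- **A matching lower bound.** For $(\log\log N)^2\lesssim T\le N$, some label-invariant problem has adaptive complexity at most $T$ and non-adaptive complexity $\Omega(T^3\log(2N/T))$. The cube and the logarithm are therefore needed simultaneously.

- **A dichotomy for primitive groups.** The simulation bound also holds under the alternating group. Under every other primitive group, the separation can be exponential.

For label-invariant problems with $T\le N$, the worst-case cost of removing interaction is thus $\widetilde\Theta(T^3\log N)$.

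## 2 Problem Setup

**Queries and testers.** Let $P$ be a full-support distribution on $[N]$, $N\ge2$. A query is a nonempty set $A$, answered by an independent sample from $P_A=P(\cdot\mid A)$. A policy produces a transcript $H_T=(A_1,X_1,\dots,A_T,X_T)$. For classes $\mathcal P_0,\mathcal P_1$, let $T^\star_{\rm ad}$ and $T^\star_{\rm na}$ be the least query budgets with which adaptive and non-adaptive testers achieve worst-case error $1/3$. Any other fixed error in $(0,1/2)$ changes these quantities by constant factors.

We use Theorem 4.1 of Xu (2026): the transcript of any $T$-query policy can be simulated within total variation $\rho$ using $O(N^2(T+\log(1/\rho)))$ non-adaptive queries.

**Symmetry.** For a permutation $\sigma$, put $P^\sigma(u)=P(\sigma(u))$. We call $u$ a *label* and $\sigma(u)$ its *outcome*. A problem is $G$-invariant if both classes are closed under $P\mapsto P^\sigma$ for $\sigma\in G$. It is *label-invariant* if this holds for $G=\mathrm{Sym}(N)$. Define
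$$\mathsf C_N(T)=\sup\{T^\star_{\rm na}:\ (\mathcal P_0,\mathcal P_1)\text{ is label-invariant and }T^\star_{\rm ad}\le T\}.$$
Tildes hide powers of $\log(2T\log 2N)$.

**Effective rank.** Let $\phi(x)=x/(1+x)$. This function is increasing and subadditive, and
$$\phi(xy)\ge\phi(x)\phi(y),\qquad \phi(x)\le\min\{1,x\}\le2\phi(x).$$
For $m>0$, define
$$r(m)=\sum_y\phi(P(y)/m),\qquad F(m)=m\,r(m).$$
The function $r$ counts outcomes much heavier than $m$ fully and lighter outcomes fractionally. It decreases continuously and strictly from $N$ to $0$, while $F$ increases.

**Parameters.** Given $T\ge1$ and $\rho\in(0,1)$, set
$$K=\Big\lceil C_0\log\frac{2T\log 2N}{\rho}\Big\rceil,\qquad B=\Big\lceil\frac{KT}{\rho^2}\Big\rceil,\qquad \gamma=B^{-1/2},\qquad\delta=K^{-8}B^{-2}.$$
Let $L$ be the least power of two that is at least $K^9B$. A probability is *negligible* if it is at most $(B\log 2N)^{O(1)}e^{-\Omega(K)}$, with absolute constants independent of $C_0$. We choose the absolute constant $C_0$ large enough that the negligible terms below total at most $\rho/10$, that $K$ exceeds any required absolute constant, and that $K\ge5+\log_2L+\log(1/\delta)$.

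If $Z_i\in[0,1]$ are adapted variables with conditional means $\mu_i$, then $\exp\sum_{i\le n}(Z_i-2\mu_i)$ is a supermartingale. Hence, with probability at least $1-e^{-K}$,
$$\sum_{i\le n}Z_i\le2\sum_{i\le n}\mu_i+K\qquad\text{for all }n.\tag{1}$$

## 3 What an Adaptive Policy Can Reach

Run a $T$-query policy on $P^\sigma$, where $\sigma$ is uniform and hidden. Put
$$W_t=P^\sigma(A_t),\qquad \tau(u)=\sum_{t:\,u\in A_t}\frac1{W_t}.$$
Informally, the policy would have noticed an outcome of mass $m$ at label $u$ if $m\tau(u)\gtrsim1$. The following theorem says that few labels can be examined this closely, and that no query can collect many more heavy outcomes than a random set would.

**Theorem 3.1 (Exposure bounds).** *Fix a set $\mathcal M$ of at most $\log 2N$ positive numbers. With probability at least $1-\rho/5$, for all $m\in\mathcal M$ and $t\le T$,*
$$\sum_u\phi(m\tau(u))\le\frac{BN}{r(m)},\tag{2}$$
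$$\sum_{u\in A_t}\phi\big(P^\sigma(u)/m\big)\le12\Big(B+\frac{|A_t|\,r(m)}N\Big).\tag{3}$$

Fix the policy's random seed, and let $\xi_{t,u}$ be independent unit exponential clocks. We generate the response in round $t$ as the label $u\in A_t$ minimizing $\xi_{t,u}/P^\sigma(u)$, which has the correct law. Call a label–outcome pair $(u,y)$ *exposed* if, in some round with $u\in A_t$,
$$\frac{\xi_{t,u}}{P(y)}<\min_{v\in A_t\setminus\{u\}}\frac{\xi_{t,v}}{P^\sigma(v)}.$$
An empty minimum is infinite. Let $Z$ be the number of exposed pairs.

**Step 1: few pairs are exposed.** Fix labels $u,v$, and compare the runs on $\sigma$ and $\sigma\circ(u\,v)$ with the same clocks. Suppose neither run returns $u$ or $v$. By induction their transcripts agree. The pair $(u,\sigma(v))$ is then not exposed, because $u$ loses to the common winner whenever it is queried in the second run.

Let $p_u$ be the probability that $u$ is ever returned, so $\sum_up_u\le T$. Both permutations are uniform, and therefore
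$$\mathbb EZ\le\sum_{u,v}2(p_u+p_v)\le4NT.$$

**Step 2: proof of (2).** Fix $(u,y)$. Let $q_t$ be the probability that round $t$ exposes this pair, given $\sigma$ and the earlier clocks. If $u\in A_t$, then $q_t\ge\phi(P(y)/W_t)$. Writing $t_0$ for the first exposure time, subadditivity gives
$$\phi(P(y)\tau(u))\le\min\Big\{1,\sum_tq_t\Big\}\le\mathbf 1\{t_0\le T\}+\sum_{t\le t_0\wedge T}q_t.$$
Both terms on the right have expectation $\Pr(t_0\le T)$. Thus $\mathbb E\sum_{u,y}\phi(P(y)\tau(u))\le8NT$.

By Markov's inequality, this sum and $Z$ are both at most $BN$, except with probability $12T/B\le\rho/10$. Now $\phi(P(y)\tau(u))\ge\phi(P(y)/m)\phi(m\tau(u))$ gives (2).

**Step 3: proof of (3).** We may assume $N\ge12B$. Condition on all clocks, the transcript, and the outcomes of the returned labels. For a label that was never returned, these data determine its exposed pairs. The rest of $\sigma$ is uniform among the bijections from unreturned labels to unreturned outcomes that use no exposed pair. Suppose there are at most $BN$ exposed pairs with unreturned labels, as holds whenever $Z\le BN$.

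List the unreturned outcomes as $y_1,y_2,\dots$ in decreasing order of mass. Their sets of allowed labels are nested and increasing. We can therefore generate the uniform bijection by placing each $y_i$ in turn at a uniform free allowed label, since the number of choices does not depend on earlier choices.

By nesting, at most $BN/i$ labels are forbidden to $y_i$. For $4B\le i\le N/4$, it consequently has at least $N-T-N/2\ge N/4$ choices, and lands in $A_t$ with conditional probability at most $4|A_t|/N$. By (1), these outcomes contribute at most $8|A_t|r(m)/N+K$ to (3), except with probability $e^{-K}$.

The returned outcomes and those with $i<4B$ contribute at most $5B$. For $i>N/4$ we have $\phi(P(y_i)/m)\le r(m)/i\le4r(m)/N$, so these contribute at most $4|A_t|r(m)/N$. Adding the contributions and taking a union bound over $t$ and $m$ proves the theorem. ∎

## 4 Non-Adaptive Simulation under Random Relabeling

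**Theorem 4.1 (Symmetric transcript simulation).** *For every $T$-query adaptive policy and $\rho\in(0,1)$, there is a non-adaptive procedure making*
$$O\Big(\rho^{-6}\,T^3\log N\cdot\log^{38}\frac{2T\log 2N}{\rho}\Big)$$
*queries with the following property. For every full-support $P$, its output is within total variation $\rho$ of the policy's transcript on $P^\sigma$, with the transcript law averaged over uniform $\sigma$.*

The simulator is free to construct $\sigma$ as the policy runs. It prepares $\widetilde O(T)$ relevant outcomes at each of $O(\log N)$ scales, and assigns them to labels when they are needed. Theorem 3.1 ensures that this supply suffices. Pairwise comparisons within one scale cost $\widetilde O(T^2)$ queries per round, which accounts for the cube.

Random sets of geometrically varying density appear in Kamath and Tzamos (2019). Weighing outcomes against random reference sets follows Falahatgar et al. (2015) and Adar et al. (2025). Our window sampler adapts the pair-update chains of Fotakis et al. (2022) and Xu (2026).

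**Construction.** A *duel* between sets $E,E'$ returns a winning side and an outcome $y$ on that side, with probability $P(y)/(P(E)+P(E'))$. The sets may overlap. To implement a duel, query $E\cup E'$ $K$ times, assign each response a uniform side, and keep the first response that belongs to its assigned side. This fails with probability at most $2^{-K}$, so we treat duels as exact. A duel between two empty sets has no winner.

Put $s_c=K^{2c}$, and let $J\le\log 2N$ be the least $c\ge1$ with $s_c>N/K^2$. We call $c=1,\dots,J$ the *levels*. The next three lemmas provide the data used at each level. They are proved in the appendix.

**Lemma 4.2 (Calibrated reference sets).** *Using $O(K^{17}B^3)$ duels per level, one can find, for each $c<J$, a set $R_c$, an integer $f(c)\in(c,J]$, and numbers $\beta_{c,d}$ for $c\le d<f(c)$. Each $R_c$ is one of $K$ candidates drawn in advance. Write $m_c=P(R_c)$, $r_c=r(m_c)$ and $F_c=F(m_c)$. Except with negligible probability:*

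1. *$s_c/8\le r_c\le Ks_c$;*
2. *$\beta_{c,c}=1$ and $\beta_{c,d}=(1\pm\gamma)m_d/m_c$;*
3. *if $f(c)<J$, then $F_{f(c)}\le\delta F_c$.*

For indices below $J$ with $c\le d$, part 1 gives
$$\frac K8\le\frac{r_{c+1}}{r_c}\le8K^3,\qquad \frac{m_d}{m_c}=\frac{F_d}{F_c}\cdot\frac{r_c}{r_d},\tag{4}$$
where both factors on the right are at most one. In particular, $m_{c+1}\le m_c/8$. Set $R_J=\varnothing$ and $m_J=0$.

Independently, shuffle the $N$ outcomes into a uniform *deck*. The *window* $S_c$ consists of its first
$$\ell_c=\min\{N,\lceil LN/(K^2s_c)\rceil\}$$
cards. The windows are nested, with $\ell_1=N$ and $\ell_J\le L$. A *window duel* at level $c$ is a duel between $R_c$ and a fresh random set containing each card of $S_c$ independently with probability $1/L$.

For a set $V$ of outcomes and $1\le\lambda\le L$, let $\mathrm{Draw}_c(V,\lambda)$ sample from $V\cup\{*\}$, giving weight $P(y)$ to $y$ and weight $\lambda m_c$ to the extra symbol $*$. We require $V\neq\varnothing$ if $c=J$.

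**Lemma 4.3 (Sampling within a window).** *Except with negligible probability over the deck, the following hold at every level. The window $S_c$ has at most $L$ outcomes of mass at least $m_c/2$. For any $V\subseteq S_c$ and $1\le\lambda\le L$, a call to $\mathrm{Draw}_c(V,\lambda)$ can be implemented within total variation $e^{-K/8}$ from $KL^2$ unused window duels.*

**Lemma 4.4 (Classes).** *There is a random assignment of classes $1,\dots,J$ to the outcomes, independent of the deck, such that*
$$\mathrm{class}(y)\le c\Rightarrow P(y)\ge m_c/2,\qquad \mathrm{class}(y)>c\Rightarrow P(y)<2m_c.\tag{5}$$
*Except with negligible probability, $KL$ window duels and $K^2L$ calls to Draw per level determine which cards of $S_c$ have class below, equal to, and above $c$. Also except with negligible probability, at least half the cards of $S_c$ have class at least $c$ whenever $\ell_c<N$.*

We first describe the simulator as if it could inspect a uniform $\sigma$ through *probes*. A level-$c$ probe of $u$ *reveals* $\sigma(u)$ if its class is $c$, and otherwise reports a miss. Each label is probed at levels $1,2,\dots$ in order, at most once per level, until it is revealed. Probe results persist across rounds. The class of a label is that of its outcome, and in calls to Draw we identify revealed labels with their outcomes.

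**Algorithm 1: answering a query $A$.** For $c=1,\dots,J$:

1. Probe at level $c$ every unrevealed label of $A$ not yet probed there.
2. If $c=J$, return $\mathrm{Draw}_J(A,1)$.
3. For $\lambda=L,L/2,\dots,1$, make the following *attempt* $K$ times:
   - Let $V$ be the currently revealed labels of $A$, and let $D=A\setminus V$.
   - Independently run $\mathrm{Draw}_c(V,\lambda)$ and $\mathrm{Race}_c(D,\lambda)$.
   - If exactly one result is $*$, return the other.

**Subroutine $\mathrm{Race}_c(D,\lambda)$.** Repeat the following iteration, keeping $D$ fixed:

1. With probability $\lambda/(\lambda+K|D|)$, return $*$.
2. Choose $u\in D$ and $\zeta\in(0,1)$ uniformly. Let $d_0$ be the largest $d\in[c,f(c))$ with $\zeta\le\beta_{c,d}$. Make any outstanding probes of $u$ through level $d_0+1$.
3. If $u$ has class $d+1$ with $d\le d_0$, call $\mathrm{Draw}_d(\{u\},1)$ until it returns $*$ or has been called $K$ times. If $u$ appeared $\nu$ times, return $u$ with probability $\nu/K$.

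The acceptance rule of an attempt is a variant of von Neumann's two-coin method. In Steps 1–3, we fix successful reference data and the classes, use a genuine uniform $\sigma$, and treat Draw as exact on arbitrary sets. Step 4 removes these idealizations.

**Step 1: responses have nearly the correct law.** Fix $\sigma$ and the state before an attempt at $(c,\lambda)$. All labels of $D$ have class above $c$. Call those of class above $f(c)$ *lost*, since the race cannot return them.

Suppose $u\in D$ has class $d+1\le f(c)$. By (5), $\theta=\phi(P^\sigma(u)/m_d)\le2/3$, and
$$\mathbb E\nu=\sum_{j=1}^K\theta^j=(1-\theta^K)P^\sigma(u)/m_d.$$
The numbers $\beta_{c,d}$ decrease in $d$, so an iteration returns $u$ with probability $\beta_{c,d}\,\mathbb E\nu/(\lambda+K|D|)$. The race therefore gives weight $M=\lambda m_c$ to $*$ and weight
$$\widetilde P(u)=m_c\beta_{c,d}\,\mathbb E\nu=(1\pm2\gamma)P^\sigma(u)$$
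to $u$.

For the analysis, define a *corrected process*. For lost $u$, put $\omega_u=P^\sigma(u)/m_c$. Before each iteration, the corrected race returns each lost $u$ with probability $\omega_u/(\lambda+K|D|+\sum_v\omega_v)$. Lost labels now have their true weights, and the other weights are unchanged. The two processes agree until a race returns a lost label.

Put $\widetilde P=P^\sigma$ on $V$ and on the lost labels. A corrected attempt returns $u\in A$ with probability
$$\frac{\widetilde P(u)\,M}{(\widetilde P(V)+M)(\widetilde P(D)+M)}.\tag{6}$$
The draw at level $J$ is exact. Hence, given $\sigma$ and the past, the response law is pointwise within a factor $1\pm5\gamma$ of $(P^\sigma)_A$. Its KL divergence from that law is at most $25\gamma^2$.

The chain rule and Pinsker's inequality show that the joint law of $(\sigma,H_T)$ in the corrected process is within $\sqrt{25T/(2B)}\le\rho/10$ of the true one.

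Call round $t$ *regular* if (2) and (3) hold for the first $t$ queries, with $\mathcal M=\{m_c:c<J\}$. Given $\sigma$, this is determined before the round is answered. The regular rounds form an initial segment. By Theorem 3.1, all rounds of the corrected process are regular except with probability $3\rho/10$.

**Step 2: a regular round stops at the right scale.** Consider a regular round with query $A$ and mass $W=P^\sigma(A)$. Let $c^*$ be the least level with $m_{c^*}\le2W$. By (5), every label in $A$ has class at least $c^*$.

For $c\le\min\{c^*,J-1\}$, we have
$$|A|\,r_c/N\le K^4B.\tag{7}$$
For $c=1$ this follows from $r_1\le K^3$. For $c>1$ we have $m_{c-1}>2W$, so (2) gives $|A|\le2BN/r_{c-1}$, and (4) gives (7).

For such $c$ and $c\le d<J$, apply (3) and (5), using $x\le3\phi(x)$ for $x\le2$. With (4) and (7), this yields
$$P^\sigma\{u\in A:\mathrm{class}(u)>d\}\le36\Big(Bm_d+\frac{|A|F_d}N\Big)\le K^5B\,m_c\frac{F_d}{F_c}.\tag{8}$$

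Suppose $c^*<J$. Let $\lambda^*$ be the largest value of $\lambda$ in the loop with $\lambda m_{c^*}\le2W$, and put $M=\lambda^*m_{c^*}$. At this stage $P^\sigma(D)\le M$. Indeed, $M>W$ if $\lambda^*<L$, and (8) with $d=c=c^*$ applies if $\lambda^*=L$. By (6), each attempt at this stage succeeds with probability at least
$$\frac{W/2}{3W}\cdot\frac13=\frac1{18}.$$
Except with negligible probability, the round therefore ends by stage $(c^*,\lambda^*)$. If $c^*=J$, it ends by level $J$. From now on we count only attempts up to that point. Geometric summation gives
$$\sum_{\text{attempts at levels }c\le d}\frac1{\lambda m_c}\le\frac{4K}W+\mathbf 1\{c^*\le d\}\frac{2K}{Lm_{c^*}}\qquad(d<J),\tag{9}$$
where the last term is absent if $c^*>d$.

By (8) and part 3 of Lemma 4.2, a race at $(c,\lambda)$ returns a lost label with probability at most $\lambda^{-1}\min\{K^5B\delta,\,W/m_c\}$. For $c<c^*$ we have $W/m_c\le2^{c-c^*}$. The total for the round is thus at most
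$$2K(K^6B\delta+2^{1-K})\le1/B.$$
Over all regular rounds, it is at most $T/B\le\rho/10$.

**Step 3: few probes are made.** Fix $1\le d<J$. We count the probes at level $d+1$ during regular rounds. Let $\tau_t$ denote $\tau$ computed from the first $t$ queries, and call $u$ *saturated* in round $t$ if $m_d\tau_t(u)\ge1$.

By (2), at most $2BN/r_d$ labels become saturated, and each is probed at most once at this level. If Algorithm 1 reaches level $d+1\le c^*$, then $m_d>2W_t$ and all of $A_t$ is saturated. Thus only races can probe unsaturated labels at this level.

Let $a_t$ count the unsaturated labels of $A_t$. Except with probability $e^{-K}$, a race at $(c,\lambda)$ has at most $2K(\lambda+K|D|)/\lambda$ iterations. For $c\le d$, an iteration probes an unsaturated label at level $d+1$ with conditional probability at most
$$\frac{Ka_t}{\lambda+K|D|}\cdot\frac{2m_d}{m_c}.$$
These probabilities sum to at most $4K^2a_tm_d/(\lambda m_c)$ over the race.

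When $c^*\le d$, (4) and (7) give $a_tm_d/(Lm_{c^*})\le N/r_d$. By (9), the sum over round $t$ is therefore at most
$$16K^3\Big(\frac{a_tm_d}{W_t}+\frac N{r_d}\Big).$$
Moreover, if $t'$ is the last regular round, then
$$\sum_{t\le t'}\frac{a_tm_d}{W_t}\le\sum_u\min\{1,m_d\tau_{t'}(u)\}\le\frac{2BN}{r_d}.$$
The conditional probabilities hence total at most $48K^3BN/r_d$. By (1), except with negligible probability, the number of probes at level $d+1$ is at most
$$\frac{K^4BN}{r_d}\le\frac{8K^6BN}{s_{d+1}}\le\frac{LN}{2K^2s_{d+1}}.$$

We have shown that, except with probability $2\rho/5$ plus negligible terms, Algorithm 1 agrees with the corrected process and satisfies two conditions:

- **(i)** Every call to $\mathrm{Draw}_c$ involves only revealed outcomes of class at least $c$.
- **(ii)** At each level with $\ell_c<N$, at most $\ell_c/2$ probes are made.

**Step 4: the deck replaces the permutation.** Algorithm 1 accesses $\sigma$ only through probes. Answer the $k$th probe at level $c$ by looking at the $k$th card among those of class at least $c$. Reveal that card if its class is $c$, and otherwise report a miss.

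These answers have exactly the law produced by a uniform $\sigma$. To see this, let $N_c$ count the outcomes of class at least $c$. We claim that in both experiments, given the history, the probe reveals each unrevealed outcome of class $c$ with probability $1/(N_c-k+1)$.

For the deck, the placements of the class-$c$ cards within the subsequence of cards of class at least $c$ are uniform, and are independent across $c$. This gives the claim. For $\sigma$, condition also on the locations of all outcomes of class below $c$. Exactly $N_c-k+1$ of the remaining labels are unprobed at level $c$. They include the current label and hold all unrevealed outcomes of class $c$. Permuting their outcomes preserves the history, which again gives the claim.

By (ii) and Lemma 4.4, every card consulted at level $c$ lies in $S_c$, so the simulator can compute the answers. By (i) and the nesting of the windows, Lemma 4.3 implements every call to Draw.

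It remains to count the calls at a level $d$. Algorithm 1 makes at most $TK^2$ directly, and classification makes at most $K^2L$. Races call $\mathrm{Draw}_d$ only for revealed labels of class $d+1$, of which there are at most $L$ by Lemma 4.3. Such a label causes these calls only during the race that reveals it, because afterward it belongs to $V$ whenever it is queried.

An iteration selects a given label with at most $K$ times the probability of returning $*$. Each such label is therefore selected at most $K^3$ times from its revelation onward, except with negligible probability. Thus $K^5L$ calls per level suffice.

Submit all duels in advance, once for each possible choice of the one or two reference sets involved. This is a non-adaptive design with
$$O\big(J(K^8L^3+K^{20}B^3)\big)=O(K^{38}\rho^{-6}T^3\log N)$$
queries. If any operation cannot be carried out, output an arbitrary transcript. The total variation error is at most $\rho/10+2\rho/5+\rho/10<\rho$, which proves Theorem 4.1. ∎

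**Corollary 4.5 (Cubic upper bound).** $\mathsf C_N(T)=\widetilde O(T\min\{T,N\}^2\log N)$.

*Proof.* Amplify an adaptive tester to error $1/10$, and simulate it with $\rho=1/10$. Label invariance places $P^\sigma$ in the same class as $P$, so the resulting error is at most $1/5$. For $T>N$, use Xu's simulation instead. ∎

## 5 A Matching Cubic Lower Bound

We place a small bias beneath many heavier outcomes, at an unknown scale. An adaptive tester can find the scale and delete the heavier outcomes once. A non-adaptive tester must both guess the scale and avoid them by chance. The random scale follows Acharya et al. (2018) and Kamath (2026). Hidden informative pairs also drive the quadratic lower bounds of Xu (2026) and Chierichetti et al. (2026).

**Construction of the hard family.** Let $N\ge400$, and let $t\ge1$ be an integer. Set $k=\min\{t,\lfloor N/400\rfloor\}$ and $\epsilon=1/(2\sqrt t)$. Let $\mathcal S$ consist of the powers of two $s\ge2$ with $(k+1)s\le N/100$, so $|\mathcal S|=\Theta(\log(N/k))$. For $b\in\{0,1\}$, define $P_{b,s}$ by normalizing these weights.

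| Outcomes | Number | Weights |
|---|---|---|
| upper | $ks$ | $\Lambda^2,\Lambda^3,\dots,\Lambda^{ks+1}$ |
| middle | $s$ | half $\Lambda(1+b\epsilon)$, half $\Lambda(1-b\epsilon)$ |
| lower | $N-(k+1)s$ | $1$ |

Let $\mathcal P_b$ contain all relabelings of $P_{b,s}$ for all $s\in\mathcal S$.

We analyze the limiting conditional laws as $\Lambda\to\infty$. There are finitely many such laws. A sufficiently large finite $\Lambda$ therefore changes the error of every tester with at most $tN^3$ queries by at most $1/100$.

**Theorem 5.1 (Cubic lower bound).** *There is an absolute constant $C$ such that, for $N\ge C$ and $T\ge C(\log\log N)^2$,*
$$\mathsf C_N(T)=\Omega\Big(T\min\{T,N\}^2\log\frac{2N}{\min\{T,N\}}\Big).$$
*For all $T,N\ge C$,*
$$\mathsf C_N(T)=\widetilde\Theta\big(T\min\{T,N\}^2\log N\big).$$

**Step 1: find the scale adaptively.** Choose a uniform label $z$, which is lower with probability at least $0.99$. To test whether $x\ne z$ is lower, query $\{x,z\}$ $j$ times and answer yes if $z$ ever appears. The error is at most $2^{-j}$. We will use $n=O(\log\log N+\log 2k)$ such tests, so $j=O(\log n)$ makes them all correct with probability $0.99$.

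Order the labels randomly. A prefix contains a non-lower label exactly when a query to it returns one. Binary search thus finds the least $i$ for which the first $\min\{N,2^i\}$ labels contain one. Writing $\alpha=(k+1)s/N$, with probability at least $0.98$ we have
$$1/(100\alpha)\le2^i\le12/\alpha.$$

**Step 2: isolate the bias.** Choose a fresh uniform set of size $\min\{N,1200(k+1)2^i\}$. With probability at least $0.97$, it meets both halves of the middle, and contains at most $C'$ middle labels and at most $C'k$ non-lower labels. Here $C'$ is an absolute constant supplied by Markov's inequality.

Query this set, delete the response, and repeat $C'k$ times or until the set is empty. The responses list the upper labels, then the middle labels, then lower labels. Binary search locates the last non-lower label. The last $C'$ non-lower labels, or all of them if there are fewer, include every middle label in the set.

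Estimate the winning probabilities of all pairs among these labels to within $\epsilon/8$, using $O(t)$ queries. Under $b=0$, each probability is $0$, $1/2$ or $1$. Under $b=1$, one of them is $(1+\epsilon)/2$. This determines $b$ with total error below $1/3$.

The cost is $O(t+n\log n)$, which is $O(t)$ when $t\ge(\log\log N)^2/2$. For $C$ large, we may therefore take $t=\lfloor T/C\rfloor$.

**Step 3: a fixed query is rarely informative.** Choose $s\in\mathcal S$ and the relabeling uniformly, and disclose both after the tester has fixed its queries. A query has the same law under both hypotheses unless it contains no upper label and at least two middle labels. In that case its KL divergence is $O(\epsilon^2)$.

For a query of size $a\ge2$, this event has probability at most
$$\binom a2\Big(\frac sN\Big)^2\Big(1-\frac{ks}N\Big)^{a-2}\le\frac{x^2e^{-x}}{k^2},\qquad x=\frac{ksa}N.$$
The sum of $x^2e^{-x}$ over any progression of ratio two is $O(1)$. By the chain rule, $Q$ queries have expected total divergence $O(Q\epsilon^2/(k^2|\mathcal S|))$. Pinsker's inequality forces $Q=\Omega(tk^2|\mathcal S|)$, proving the first claim.

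**Step 4: the remaining budgets.** For $T<C(\log\log N)^2$, the tilde absorbs $T^3$, so a lower bound of $\Omega(\log N)$ suffices. Testing uniformity at a fixed total variation distance takes $O(1)$ adaptive queries (Canonne et al., 2015). At distance $1/5$, it requires $\Omega(\log N)$ non-adaptive queries (Acharya et al., 2018, Theorem 1.3).

The latter result permits zero masses, with uniform answers on null events. Mixing in a vanishing multiple of the uniform distribution transfers it to full-support distributions at distance $1/6$. Finally, $\log N=\widetilde O(\log(2N/\min\{T,N\}))$, so Corollary 4.5 completes the proof. ∎

## 6 Which Primitive Symmetries Suffice

A transitive permutation group is *primitive* if it preserves no nontrivial partition.

**Theorem 6.1 (Dichotomy).** *Let $N$ be sufficiently large, and let $G\le\mathrm{Sym}(N)$ be primitive. If $G\supseteq\mathrm{Alt}(N)$, every $G$-invariant problem with $T^\star_{\rm ad}\le T$ has $T^\star_{\rm na}=\widetilde O(T^3\log N)$. Otherwise, some $G$-invariant problem has $T^\star_{\rm ad}=O(\log N)$ and $T^\star_{\rm na}=\Omega(N)$.*

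**The alternating group.** Amplify the tester to error $1/10$, using $T'=O(T)$ queries. If $T'>(N-2)/100$, Xu's simulation suffices. Otherwise, use the clocks of Section 3, and let $p(y)$ be the probability that the label of outcome $y$ is returned under uniform $\sigma$.

Let $y,y'$ be two lightest outcomes, and let $x$ be any other outcome. If a run returns $y$ but not $x$, then the run with these two outcomes exchanged returns $x$. Thus $p(y)\le2p(x)$. Averaging over $x$ gives $p(y)\le2T'/(N-2)$, and the same holds for $y'$.

Exchanging $y$ and $y'$ reverses the parity of $\sigma$. It preserves the transcript unless one of the two runs returns one of these outcomes. The transcript laws under even and odd $\sigma$ are therefore within $8T'/(N-2)\le0.08$. Theorem 4.1 with $\rho=1/10$ now gives error below $1/3$.

**Other groups determine one label from a few others.** We find $h=O(\log N)$ points $x_1,\dots,x_h$ whose pointwise stabilizer fixes another point $z$. Liebeck (1984), using the classification of finite simple groups, proved that a primitive group of degree $N$ satisfies one of two alternatives.

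- Some set of fewer than $9\log_2N$ points has trivial pointwise stabilizer.
- We have $\mathrm{Alt}(n)^j\le G\le\mathrm{Sym}(n)\wr\mathrm{Sym}(j)$, acting on $j$-tuples of $k$-subsets of $[n]$, where $1\le k\le n/2$.

The first alternative gives the points immediately. In the second, $(j,k)\ne(1,1)$ because $G\not\supseteq\mathrm{Alt}(N)$. The group preserves the graph joining tuples that differ by exchanging one element in one coordinate. If $j\ge2$, tuples differing by one exchange in each of two coordinates have exactly two common neighbors. If $j=1$, sets differing by two exchanges have exactly four. Fixing such a pair and all but one of its common neighbors fixes the last.

**The separating problem.** Let $P_0$ have weight $\Lambda^i$ on $x_i$ and weight $1$ elsewhere. Obtain $P_1$ by changing the weight of $z$ to $1/\Lambda$. Take their $G$-orbits as the two classes, and again analyze the limit $\Lambda\to\infty$.

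By querying and deleting $h$ times, an adaptive tester finds the labels of $x_h,\dots,x_1$. These determine the label of $z$. Three comparisons with another undeleted label then decide the hypothesis with error at most $1/8$.

For a fixed query $A$ and relabeling $g$, the two response laws are within total variation $\mathbf 1\{g^{-1}z\in A\}/|A|$. By transitivity, this has mean $1/N$ over uniform $g\in G$. A non-adaptive tester thus needs $\Omega(N)$ queries. ∎

## 7 Scope and Limitations

The bounds match up to powers of $\log T$ and $\log\log N$. We have not optimized these powers or the dependence on $\rho$, and the simulator is not meant as a practical algorithm. We count exact conditional queries and do not charge for computation or for describing events.

The theorems concern a single unknown distribution, so they do not subsume results on equivalence testing between two. The dichotomy covers primitive groups. The corresponding rates for intransitive and imprimitive symmetries are not determined here.

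## A Proof of the Calibration Lemma

We prove Lemma 4.2. Let $E$ be a *$p$-random set*, containing each outcome independently with probability $p$. Subadditivity gives
$$\mathbb E\,\phi(P(E)/m)\le p\,r(m).\tag{A.1}$$
Since $1-e^{-x}\ge\phi(x)$, we also have $\mathbb Ee^{-P(E)/m}\le e^{-pr(m)}$. Markov's inequality yields
$$\Pr(P(E)\ge m)\le2p\,r(m),\qquad\Pr(P(E)\le m)\le e^{1-p\,r(m)}.\tag{A.2}$$

**Choosing the reference sets.** For $c<J$, draw $K$ independent $(1/s_c)$-random candidates. Define $m^+,m^-$ by $r(m^+)=s_c/4$ and $r(m^-)=Ks_c<N$. By (A.2), except with negligible probability, every candidate has mass above $m^-$ and some candidate has mass below $m^+$.

Duel each pair $K$ times, and choose a candidate that wins at most $60\%$ of its duels against each opponent. Except with negligible probability, the lightest candidate qualifies and no candidate more than twice as heavy does. Hence $m^-<m_c<2m^+$. Since $r(2m)\ge r(m)/2$, part 1 and (4) follow.

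**An identity for adjacent levels.** Put
$$\eta=\gamma/K^2,\qquad\Gamma=\log(1/\delta),\qquad n=K^{17}B^3=K^5\eta^{-6}=K^5/(\delta\eta^2).$$
For $i\le J-2$, define
$$a_i=\frac{m_{i+1}}{m_i},\qquad g_i=\log\frac{F_i}{F_{i+1}}\ge0,\qquad\kappa_i=\sum_y\phi\Big(\frac{P(y)}{m_i}\Big)\phi\Big(\frac{P(y)}{m_{i+1}}\Big).$$
Termwise subtraction gives $F_i-F_{i+1}=(m_i-m_{i+1})\kappa_i$, and therefore
$$1-e^{-g_i}=(1-a_i)\kappa_i/r_i.\tag{A.3}$$
Multiplying direct estimates of the $a_i$ would accumulate noise over all levels. Identity (A.3) avoids this by giving, for small $g_i$, an estimator whose variance is bounded in proportion to $g_i$.

**Three estimators.** All trials below are independent, and all accuracy claims hold except with negligible probability. Let $p_i=\eta^2/(Ks_{i+1})$. Then $p_ir_i\le\eta^2$ and $np_ir_i\ge K\eta^{-4}$. Also $p_ir_{i+1}\le\eta^2$ when $i\le J-2$.

If $y\in E$, its probability of winning for $E$ in a duel against a set of mass $m$ lies between
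$$\phi(P(y)/m)\big(1-\phi(P(E\setminus\{y\})/m)\big)\quad\text{and}\quad\phi(P(y)/m).\tag{A.4}$$

First, for $i<J$, duel $n$ fresh $p_i$-random sets against $R_i$. Let $\hat r_i$ be their number of wins divided by $np_i$. By (A.1), (A.4) and Chernoff's inequality, $\hat r_i=(1\pm O(\eta^2))r_i$.

Second, for $i\le J-2$, duel each of $n$ further $p_i$-random sets against both $R_i$ and $R_{i+1}$. Count the trials in which the random set wins both duels with the same outcome, and divide by $np_i$ to obtain $\hat\kappa_i$. By (A.1) and (A.4), $\mathbb E\hat\kappa_i=(1\pm2\eta^2)\kappa_i$.

Third, duel $R_{i+1}$ against $R_i$ $n$ times, and let $\hat a_i$ be the ratio of their win counts. Define
$$\bar g_i=\log\frac{\hat r_i}{\hat r_{i+1}\hat a_i},$$
with value $\infty$ if $\hat a_i=0$. By (4), $e^{-g_i}/(8K^3)\le a_i\le1/8$. For $g_i\le\Gamma+3$, Chernoff's inequality thus gives $\hat a_i$ relative error $O(\eta\sqrt{\delta e^{g_i}})$. This is $O(\eta^2)$ when $g_i\le1$, because $\sqrt\delta\le\eta$, and is $O(\eta)$ otherwise. Hence
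$$|\bar g_i-g_i|=O(\eta^2+\eta g_i)\qquad\text{if }g_i\le\Gamma+3.\tag{A.5}$$
If $g_i>\Gamma+3$, stochastic comparison with the boundary case gives $\bar g_i>\Gamma+2$.

**Summing across levels.** Define the nonnegative estimate
$$\hat g_i=\begin{cases}\bar g_i,&\bar g_i\ge\eta,\\(1-\hat a_i)\hat\kappa_i/\hat r_i,&\bar g_i<\eta.\end{cases}$$
Condition on accurate values of all $\hat r_i$ and $\hat a_i$. In the first case, if $g_i\le\Gamma+3$, then (A.5) gives $g_i\ge\eta/2$, and so $\hat g_i=(1\pm O(\eta))g_i$.

In the second case, $g_i\le2\eta$. By (A.3), $\hat g_i$ has mean $(1\pm O(\eta))g_i$. It is a sum of independent terms in $[0,2\eta^4/K]$, and these terms are also independent across levels.

Write $g_{c,d}=\sum_{c\le i<d}g_i$, and define $\hat g_{c,d}$ likewise. Bernstein's inequality and a union bound over intervals give
$$|\hat g_{c,d}-g_{c,d}|=O\big(\eta(1+g_{c,d})\big)\tag{A.6}$$
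whenever every $g_i$ in the interval is at most $\Gamma+3$.

Let $f(c)$ be the least $d\in(c,J)$ with $\hat g_{c,d}>\Gamma+1$, or $J$ if there is none. For $c\le d<f(c)$, put
$$\beta_{c,d}=(\hat r_c/\hat r_d)\,e^{-\hat g_{c,d}}.$$
Such an interval contains no $g_i>\Gamma+3$. Since $\Gamma+1\le K$, the error in (A.6) is $O(\eta K)=O(\gamma/K)$. Together with (4), this proves part 2.

If $f(c)<J$ and $g_{c,f(c)}<\Gamma$, then (A.6) contradicts the definition of $f(c)$. This proves part 3. ∎

## B Proofs of the Window Lemmas

**Proof of Lemma 4.3.** For $c<J$, the sum $\sum_{y\in S_c}\phi(P(y)/m_c)$ has mean $\ell_cr_c/N\le2L/K$. By Chernoff's inequality for sampling without replacement, it is at most $L/8$ except with negligible probability. Assume this bound at every level. An outcome of mass at least $m_c/2$ contributes at least $1/3$, which proves the first claim for $c<J$. For $c=J$, use $\ell_J\le L$.

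Put $q=1/L$, and let $E$ be the random set in a window duel. Given that one or two specified outcomes lie in $E$,
$$\Pr(\text{the rest of }E\text{ has mass at most }m_c)\ge1/4.\tag{B.1}$$
For $c<J$, subadditivity and Markov's inequality bound the complementary probability by $2qL/8$. For $c=J$, the rest is empty with probability at least $(1-q)^L\ge1/4$.

Run a Markov chain on $V\cup\{*\}$, omitting $*$ if $c=J$. Each step reads one unused window duel and moves as follows.

- From $x\in V\cap E$, move to $y$ if $y\in V$ wins for $E$. If $R_c$ wins, move to $*$ with probability $q\lambda$.
- From $*$, if $y\in V$ wins for $E$, move to $y$ with probability $q$.
- In all other cases, stay.

Let $\mu$ be the target law of $\mathrm{Draw}_c(V,\lambda)$. Using its unnormalized weights, the flow in either direction between distinct $x,y\in V$ is
$$P(x)P(y)\,\mathbb E\frac{\mathbf 1\{x,y\in E\}}{P(E)+m_c},$$
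and the flow in either direction between $x$ and $*$ is
$$q\lambda m_cP(x)\,\mathbb E\frac{\mathbf 1\{x\in E\}}{P(E)+m_c}.$$
Thus $\mu$ is stationary.

On the event in (B.1), the denominator is at most $2(P(V)+\lambda m_c)$. Every transition to a different state $z$ therefore has probability at least $q^2\mu(z)/8$. Holding probabilities are at least $1-q$, so they satisfy the same bound. After $KL^2$ steps from any initial state, the distance from $\mu$ is at most $(1-q^2/8)^{KL^2}\le e^{-K/8}$. ∎

**Proof of Lemma 4.4.** For $c<J$, set $\chi_c(y)=1$ if $P(y)\ge2m_c$, and $\chi_c(y)=0$ if $P(y)<m_c/2$. Otherwise, let $\chi_c(y)$ be the majority of $K$ independent coins with bias $\phi(P(y)/m_c)$, with ties counted as zero. These coins are independent of the deck. Put $\chi_J=1$, and let the class of $y$ be the least $c$ with $\chi_c(y)=1$. Because $m_{c+1}\le m_c/8$, the value $\chi_c(y)$ is nondecreasing in $c$, and (5) holds.

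Fix $c<J$. By (B.1), each $y\in S_c$ with $P(y)\ge m_c/2$ wins a window duel for the random set with probability at least $1/(20L)$. There are at most $L$ such outcomes, so $KL$ duels find them all except with negligible probability.

For each outcome that wins for the random set, make $K$ calls to $\mathrm{Draw}_c(\{y\},1)$ and take the majority. In the intermediate range of masses, couple these calls with the coins defining $\chi_c(y)$. Outside that range, Hoeffding's inequality shows that the majority equals $\chi_c(y)$ except with negligible probability. Assigning zero to all other cards then recovers $\chi_c$ on $S_c$. Since $S_c\subseteq S_{c-1}$, we also know $\chi_{c-1}$ there, where $\chi_0=0$. This gives the required classification at every level, including $J$.

Finally, suppose $\ell_c<N$. Then $c\ge2$ and $\ell_c\ge L/K^2\ge K$. By (5), at most $3r_{c-1}\le3N/K$ outcomes have class below $c$. The deck is independent of the classes, so Chernoff's inequality shows that these outcomes occupy more than half of $S_c$ with negligible probability. ∎
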